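# Optimal randomized stationary controls for risk seeking control of discrete time Markov processes without ergodicity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The upper growth rate of the exponential moment of an accumulated reward is maximized for a controlled Markov process on a Polish space. For every initial law an optimal randomized stationary control is shown to exist, provided that the control set is compact, the reward is bounded from above, and the model is weakly continuous or setwise continuous in the control. No ergodicity, irreducibility or smallness of the risk factor is required. For bounded rewards, under minorization and with positive transition densities continuous in the control, either the Bellman equation has an almost everywhere solution or a generic stationary control is optimal. In that setting randomization can be removed if the reference measure has no atoms. For minimization the existence theorem is false: an irreducible model with minorization and a geometric drift condition may have no optimal control at all.

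**Key words:** risk sensitive control, discrete time Markov processes, stationary controls, relative entropy, splitting, Bellman equation

**AMS subject classification:** primary: 93E20, secondary: 60J05, 90C40

## 1 Introduction

Let $E$ be a Polish space and $U$ a compact metric space. We are given a Borel transition kernel $P^a(x,\cdot)$, a Borel function $c:E\times U\to\mathbb R$ and a risk factor $\gamma\ne0$. Throughout the paper $\gamma c$ is bounded from above. An *admissible control* $\pi$ selects $a_n\in U$, possibly at random, on the basis of $(x_0,a_0,\dots,x_n)$, and then $x_{n+1}$ is drawn from $P^{a_n}(x_n,\cdot)$. For an initial law $\mu$ put

$$Z_n^\pi(\mu)=E_\mu^\pi\Big\{\exp\Big\{\sum_{i=0}^{n-1}\gamma c(x_i,a_i)\Big\}\Big\},\qquad J_\mu(\pi)=\limsup_{n\to\infty}\frac1n\ln Z_n^\pi(\mu).\tag{1}$$

Minimization of $J_\mu$ is the risk averse problem. Our main concern is its maximization, the risk seeking problem, in which $c$ is a reward if $\gamma>0$ and a cost if $\gamma<0$. No control can achieve more than

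$$\Lambda(\mu)=\limsup_{n\to\infty}\frac1n\ln\sup_\pi Z_n^\pi(\mu),\tag{2}$$

where the control may depend on the horizon. We call $\pi$ *optimal for* $\mu$ if $J_\mu(\pi)=\Lambda(\mu)$, and we write $x$ in place of $\delta_x$. A *stationary control* draws $a_n$ from a Borel kernel $\sigma(\cdot|x_n)$. It is *deterministic* if $a_n=u(x_n)$ for a Borel function $u$.

We shall use one of the two usual assumptions of finite horizon dynamic programming (cf. [17]):

**(W)** $c$ is continuous and $(x,a)\mapsto P^a(x,\cdot)$ is weakly continuous;

**(S)** $c(x,a)$ and $P^a(x,A)$ are continuous in $a$ for every $x\in E$ and Borel $A\subset E$.

When $U$ is finite, (S) is no restriction.

The existence results for (1) on noncompact spaces known to us all rest on a stability or coercivity hypothesis; see the surveys [3], [4]. For minimization, Di Masi and Stettner [9] use minorization together with exponential moments of regeneration times, which they verify for small $\gamma$. Other hypotheses are norm-like costs [6], a bound on relative discounted values [11], drift conditions [5], and the simultaneous Doeblin condition [7]. For maximization, Anantharam and Borkar [1] treat compact state spaces, and [2] treats diffusions with near monotone reward. In [8] the optimal value is characterized for communicating denumerable chains under the simultaneous Doeblin condition.

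We ask whether such hypotheses are needed for an optimal control to exist. The answer depends on the direction of optimization.

- For maximization they are not needed. Under (W) or (S) alone, every initial law admits an optimal stationary control (Theorem 1). This is our main result.
- If $c$ is bounded, and there are minorization and positive densities as in [9], then either the Bellman equation is solvable almost everywhere or a generic stationary control is optimal. With a nonatomic reference measure, one deterministic stationary control is optimal for almost all initial states (Theorem 2).
- For minimization, the problem of [9], minorization and geometric ergodicity do not suffice when $\gamma$ is large. The infimum need not be attained by any admissible control (Theorem 3).

In Theorem 1 the control is randomized, it depends on $\mu$, and the criterion is the upper limit (1), as in [9]. Section 7 shows that none of these three features can be removed. The lower limit, used in [1] and [2], is covered in the situations of Corollary 1.

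The proof does not pass through the Bellman equation. It uses the entropy functional on occupation measures from [1]. A maximizing sequence of such measures either keeps some mass on the reachable part of the space or becomes singular to it. This is in the spirit of concentration compactness [14] and of the Kadec–Pełczyński dichotomy [12]. In the first case we show that the mass which remains is optimal by itself. In the second case nearly optimal controls act on nearly disjoint sets and can be pasted together.

## 2 Twisted occupation measures

We first reduce (S) to (W).

**Lemma 1** *Under (S) there is a Polish topology on $E$, with the same Borel sets, for which (W) holds.*

**Proof.** We use two facts ([13], Theorem 13.11 and Lemma 13.3). A Borel map from a Polish space into a second countable space is continuous for some finer Polish topology with the same Borel sets. An increasing sequence of Polish topologies with the same Borel sets generates a Polish topology with these Borel sets.

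Let $\mathcal T_0$ be the given topology. Given $\mathcal T_n$, let $\mathcal P_n$ be the space of probability measures with the corresponding weak topology. By (S), $x\mapsto[a\mapsto(c(x,a),P^a(x,\cdot))]$ is a Borel map into the separable metrizable space $C(U,\mathbb R\times\mathcal P_n)$. Choose $\mathcal T_{n+1}\supset\mathcal T_n$ making it continuous, and let $\mathcal T$ be generated by all the $\mathcal T_n$.

If $x_k\to x$ in $\mathcal T$ and $a_k\to a$, then $c(x_k,a_k)\to c(x,a)$ and $\liminf_kP^{a_k}(x_k,G)\ge P^a(x,G)$ for $G\in\bigcup_n\mathcal T_n$. A $\mathcal T$-open set is the increasing union of its $\mathcal T_n$-interiors, so the inequality holds for all $G\in\mathcal T$. □

In Sections 2–4 we assume (W) and fix $\mu$ with $\Lambda(\mu)>-\infty$. Add to $E$ an isolated point $o$, keeping the name $E$, and let

$$K^a(o,\cdot)=\mu,\qquad K^a(x,dy)=e^{\gamma c(x,a)-\Lambda(\mu)}P^a(x,dy)\quad(x\ne o).$$

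Choose $M\ge1$ with $K^a(x,E)\le M$ for all $x,a$. Write $K_\sigma(x,\cdot)=\int K^a(x,\cdot)\sigma(da|x)$. Let $v_0=1$ and $v_{n+1}=\max_aK^av_n$. These functions are continuous, $0<v_n\le M^n$, and the maxima are attained by Borel selectors. By backward induction $v_{n+1}(o)=e^{-n\Lambda(\mu)}\sup_\pi Z_n^\pi(\mu)$. Hence $\limsup_nn^{-1}\ln v_n(o)=0$, and a stationary control $\sigma$ is optimal if and only if

$$\limsup_{n\to\infty}\frac1n\ln K_\sigma^n1(o)\ge0.\tag{3}$$

For $j=1,2,\dots$ define lower semicontinuous functions $\phi_j:E\to[0,\infty]$ by

$$e^{\phi_j}=\sum_{n\ge0}e^{-n/j}v_n.\qquad\text{Then}\quad\phi_j(o)<\infty,\quad K^ae^{\phi_j}\le e^{\phi_j+1/j}.\tag{4}$$

Thus the set $E_0$ on which all $\phi_j$ are finite contains $o$ and is absorbing under every control.

For a finite measure $m(dx,da,dy)$ on $E\times U\times E$ denote by $m^1$, $m^{12}$, $m^3$ the marginals of $x$, $(x,a)$, $y$. Let $\sigma_m$ be a stationary control with $m^{12}(dx,da)=m^1(dx)\sigma_m(da|x)$. Put

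$$H(m)=\int\ln\frac{dm}{d(m^{12}\otimes K)}\,dm,$$

with $H(m)=\infty$ if the density does not exist. We write $\Delta f=f(y)-f(x)$ and $Ke^\psi(x,a)=\int e^{\psi(x,a,y)}K^a(x,dy)$. Since $z\psi+z-e^\psi\le z\ln z$ for $z\ge0$,

$$\int(\psi+1-Ke^\psi)\,dm\le H(m)\qquad\text{for Borel }\psi\in L^1(m).\tag{5}$$

Moreover $H(m)$ is the supremum of the left hand side over bounded continuous $\psi$. This is the Donsker–Varadhan formula ([10], Lemma 1.4.3), after normalizing both measures and optimizing over a constant added to $\psi$.

**Lemma 2** *There are integers $n_k\to\infty$ and probability measures $m_k$ on $E_0\times U\times E_0$ with the following properties.*

*(i) $\|m_k^1-m_k^3\|_{var}\le2/n_k$, and each $\phi_j$ is integrable under $m_k^1$ and $m_k^3$. Furthermore $\int\Delta f\,dm_k\ge-f(o)/n_k$ for every $f\ge0$ integrable under both marginals.*

*(ii) $H(m_k)<\infty$ and $\limsup_kH(m_k)\le0$.*

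*(iii) $m_k^1\ll\rho$, where*

$$\bar\sigma=\sum_{k\ge1}2^{-k}\sigma_{m_k},\qquad\rho=\sum_{n\ge0}(2M)^{-n}K_{\bar\sigma}^n(o,\cdot).$$

**Proof.** Choose $n_k\to\infty$ with $n_k^{-1}\ln v_{n_k}(o)\to0$, and write $n=n_k$. Let $a_t$ be given by a selector attaining $\max_aK^av_{n-t-1}(x_t)$. Consider the probability measure

$$\mathbb Q=v_n(o)^{-1}\delta_o(dx_0)K^{a_0}(x_0,dx_1)\cdots K^{a_{n-1}}(x_{n-1},dx_n).$$

Let $m_k$ be the average over $0\le t<n$ of the laws of $(x_t,a_t,x_{t+1})$. If $\mu_t$ is the law of $x_t$, then $m_k^3-m_k^1=(\mu_n-\delta_o)/n$. By (4), $v_n(o)\mu_t(e^{\phi_j})\le M^{n-t}e^{\phi_j(o)+t/j}$. This proves (i).

For bounded $\psi$ the function $F=\psi+1-Ke^\psi$ satisfies $Ke^F\le1$, because $ze^{1-z}\le1$. Therefore

$$v_n(o)E_{\mathbb Q}\exp\Big\{\sum_{t<n}F(x_t,a_t,x_{t+1})\Big\}\le1.$$

Jensen's inequality gives $\int F\,dm_k\le-n^{-1}\ln v_n(o)$, and (ii) follows.

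We prove $\mu_t\ll\rho$ by induction, the case $t=0$ being clear. Let $\rho(B)=0$. Since $\rho K_{\bar\sigma}\le2M\rho$, the set $B'=\{x:K_{\sigma_{m_k}}(x,B)>0\}$ is $\rho$-null, so $x_t\notin B'$ a.s. By (ii), $m_k\ll m_k^{12}\otimes K$, so $m_k\{x\notin B',\,y\in B\}=0$. Hence $x_{t+1}\notin B$ a.s. □

The control $\bar\sigma$ and the finite measure $\rho$, which is carried by $E_0$, stay fixed when we pass to subsequences. The next two sections distinguish whether or not

$$\limsup_{k\to\infty}\,(m_k^1\wedge\rho)(E)>0.\tag{6}$$

## 3 Stationary limits of occupation measures

The sequence $(m_k)$ need not be tight. The point of the next proposition is that the mass which is lost cannot compensate for a suboptimal remainder.

**Proposition 1** *Under (6) there is a probability measure $m$ on $E_0\times U\times E_0$ such that*

$$m^1=m^3,\qquad H(m)\le0,\qquad m^1\wedge\rho\ne0.\tag{7}$$

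**Proof.** *Step 1. Compactification.* Let $\hat E=E\times[0,\infty)^{\mathbb N}$. Identify $x\in E_0$ with $(x,\phi_1(x),\phi_2(x),\dots)\in\hat E$, and regard the Polish space $\hat E$ as a Borel subspace of a compact metric space $\bar E$.

Along a subsequence, $m_k\to\bar m$ weakly on $\bar E\times U\times\bar E$, and the densities of $m_k^1\wedge\rho$ converge weakly* in $L^\infty(\rho)$ to the density of a measure $\xi\ne0$. Then $\xi\le\rho$ and $\xi\le\bar m^1$. By Lemma 2(i), $\bar m^1=\bar m^3$.

Approximate $1_{\hat E}$ in $L^1(\bar m^1)$ by continuous functions with values in $[0,1]$. A diagonal choice gives such functions $\chi_k$ with

$$m_k':=\chi_k(x)m_k\to m':=1_{\hat E}(x)\bar m\quad\text{weakly}.$$

The first marginals of $m_k'$ and of $m'$ are carried by $\hat E$. They therefore converge weakly on $\hat E$, and are tight there.

*Step 2. The third marginals of $m_k'$ are tight in $\hat E$.* Let $F\subset\hat E$ be compact. The measures $K^a(x,\cdot)$, $x\in F\cap E_0$, $a\in U$, form a tight family on $\hat E$. For the coordinate in $E$ this follows from (W), and for the other coordinates from (4) and Markov's inequality.

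Given $N$, choose a compact $F'\subset\hat E$ outside of which all these measures have mass at most $e^{-N}$. For $\psi=N1_{\{x\in F,\,y\notin F'\}}$ we have $Ke^\psi\le M+1$, so (5) gives

$$m_k\{x\in F,\ y\notin F'\}\le\frac{H(m_k)+M}{N}.$$

Together with Step 1 and Lemma 2(ii) this proves tightness.

Consequently $m'$ is carried by $\hat E\times U\times\hat E$, and $m_k'\to m'$ weakly on that space. The third marginal of $m'$ is at most $\bar m^3|_{\hat E}=\bar m^1|_{\hat E}$, which is its first marginal. The two have the same mass, so they are equal.

Let $m$ be the projection of $m'$ on $E\times U\times E$. Then $m^1=m^3\ge\xi$. The set $\{(x,r)\in\hat E:\phi_j(x)\le r_j\text{ for all }j\}$ is closed and carries the first marginals of all $m_k'$. It follows that $m^1$ is carried by $E_0$.

*Step 3. $H(m)\le0$.* Fix a bounded continuous $\psi$ on $E\times U\times E$, an index $j$ and numbers $R,N>0$. Write $\phi=\phi_j$, and on $E_0\times U\times E_0$ define

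$$\Psi_1=\psi-N1_{\{\phi(y)>R\}}+\Delta(\phi-R)^+,\qquad\Psi_2=\Delta\phi-1/j.$$

By (4), $Ke^{\Psi_2}\le1$. On $\{\phi(y)\le R\}$ we have $\Psi_1\le\psi$, and elsewhere $\Psi_1\le\|\psi\|-N+\Delta\phi$. Hence

$$Ke^{\Psi_1}\le Ke^\psi+e^{\|\psi\|-N+1}.$$

Apply (5) to $m_k$ and the function

$$\chi_k\Psi_1+(1-\chi_k)\Psi_2=\Delta\phi+\chi_k\big(\psi-N1_{\{\phi(y)>R\}}-\Delta(\phi\wedge R)\big)-\frac{1-\chi_k}{j},$$

where $\chi_k=\chi_k(x)$. Convexity of the exponential and Lemma 2(i) give

$$\begin{aligned}\int(\psi+1-Ke^\psi)\,dm_k'\le{}&H(m_k)+\frac{\phi(o)}{n_k}+\int\Delta(\phi\wedge R)\,dm_k'\\&+Nm_k'\{\phi(y)>R\}+e^{\|\psi\|-N+1}+\frac1j.\end{aligned}\tag{8}$$

By (W) the integrand on the left is bounded and continuous. The function $\phi\wedge R$ is the restriction of a bounded continuous function on $\hat E$, and the first and third marginals of $m'$ coincide. Thus the integral on the right tends to $0$ as $k\to\infty$. By Step 2, $\sup_km_k'\{\phi(y)>R\}\to0$ as $R\to\infty$.

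Letting $k$, $R$, $N$ and $j$ tend to infinity in (8), in this order, we obtain $\int(\psi+1-Ke^\psi)\,dm\le0$. Hence $H(m)\le0$. Since $H$ is positively homogeneous, it remains to normalize $m$. □

**Proposition 2** *If a probability measure $m$ on $E_0\times U\times E_0$ satisfies (7), then $n^{-1}\ln K_\sigma^n1(o)\to0$ for some stationary control $\sigma$.*

**Proof.** By the Lebesgue decomposition there is a Borel set $D$ with $m^1(D)=1$ and $\rho|_D\ll m^1$. By (7), $\rho(D)>0$. Let $\sigma=\sigma_m$ on $D$ and $\sigma=\bar\sigma$ outside $D$.

Let $\ell=\ln\,dm/d(m^{12}\otimes K)$, which belongs to $L^1(m)$. Consider the stationary Markov chain in which $x_0$ has law $m^1$ and $(a_t,x_{t+1})$ is drawn from $m(\cdot|x_t)$. Put

$$\ell_n(x)=\frac1nE\Big\{\sum_{t<n}\ell(x_t,a_t,x_{t+1})\,\Big|\,x_0=x\Big\}.$$

A change of measure and Jensen's inequality give, $m^1$-a.e.,

$$e^{-n\ell_n}\le K_\sigma^n1\le v_n\le\min\{M^n,e^{\phi_j+n/j}\}.\tag{9}$$

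So the negative parts of $\ell_n$ are uniformly bounded and tend to $0$ a.e. As $\int\ell_n\,dm^1=H(m)\le0$, we get $\ell_n\to0$ in $L^1(m^1)$.

Let $t$ be the first time with $K_{\bar\sigma}^t(o,D)>0$. Then $K_\sigma^t(o,\cdot)=K_{\bar\sigma}^t(o,\cdot)$, and the restriction of this measure to $D$ is absolutely continuous with respect to $m^1$. Hence $\zeta=K_\sigma^t(o,\cdot)\wedge m^1\ne0$. By (9) and Jensen's inequality,

$$K_\sigma^{t+n}1(o)\ge\int e^{-n\ell_n}d\zeta\ge\zeta(E)\exp\Big\{-\frac{n\|\ell_n\|_{L^1(m^1)}}{\zeta(E)}\Big\}.$$

The lower limit is therefore at least $0$. The upper limit is at most $0$ because $K_\sigma^n1\le v_n$. □

## 4 Pasting of controls

**Proposition 3** *Suppose that (6) fails. Let $\sigma_0$ be a stationary control, $\eta$ a probability measure on $E$, and $0<\delta<1$. Then there is a stationary control $\sigma$ satisfying (3) such that $\sigma(\cdot|x)\ge(1-\delta)\sigma_0(\cdot|x)$ outside a set of $\eta$-measure at most $\delta$.*

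**Proof.** *Step 1. Disjoint sets.* For $A_k=\{dm_k^1/d\rho>1\}$ we have

$$\rho(A_k)+m_k^1(A_k^c)=(m_k^1\wedge\rho)(E)\to0.$$

Remove from each $A_k$ a $\rho$-null set carrying the singular part of $\eta$, so that also $\eta(A_k)\to0$. By Lemma 2(iii) we can pass to a subsequence, indexed by $j=1,2,\dots$, for which

$$m_j^1(A_j^c)\le2^{-j},\qquad\eta(A_j)\le\delta2^{-j},\qquad m_i^1(A_j)\le2^{-j}\quad(i<j).$$

The sets $B_j=A_j\setminus\bigcup_{i>j}A_i$ are disjoint and $m_j^1(B_j^c)\le2^{1-j}$. Let $B_0$ be the complement of their union. Then $\eta(B_0^c)\le\delta$.

*Step 2. The control.* For $j\ge1$ write $\sigma_j=\sigma_{m_j}$, and let $\tilde\sigma=\frac12\bar\sigma+\sum_{j\ge1}2^{-j-1}\sigma_j$. Define

$$\sigma=\Big(1-\frac\delta{i+1}\Big)\sigma_i+\frac\delta{i+1}\tilde\sigma\qquad\text{on }B_i,\quad i\ge0.$$

For $j\ge1$ we have $\sigma(\cdot|x)\ge e^{-\kappa_j(x)}\sigma_j(\cdot|x)$, where $\kappa_j=-\ln(1-\frac\delta{j+1})$ on $B_j$ and $\kappa_j=\ln(2^{j+1}(i+1)/\delta)$ on $B_i$, $i\ne j$. By Step 1,

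$$\int\kappa_j\,dm_j^1\le-\ln\Big(1-\frac\delta{j+1}\Big)+2^{1-j}\ln\frac{2^{j+1}j}\delta+\sum_{i>j}2^{-i}\ln(i+1)\to0.\tag{10}$$

*Step 3. Optimality.* Suppose that (3) fails. Then for some $\alpha>0$ the function $f\ge0$ given by $e^f=\sum_{n\ge0}e^{\alpha n}K_\sigma^n1$ is finite at $o$. It satisfies $K_\sigma e^f\le e^{f-\alpha}$. The set $\{f<\infty\}$ is thus absorbing for $K_\sigma$, and hence for $K_{\bar\sigma}$. It therefore carries $\rho$ and every $m_j^1$. For $R>0$ put

$$\Psi=\Delta(f\wedge R)+\alpha-\kappa_j(x)-(\alpha+\ln M)1_{\{f(x)>R\}}.$$

We have $K_\sigma e^{f\wedge R}\le e^{f-\alpha}$ on $\{f\le R\}$, and $K_\sigma e^{f\wedge R}\le Me^R$ everywhere. Hence $\int Ke^\Psi(x,a)\sigma_j(da|x)\le1$ for all $x$. By (5) and Lemma 2(i),

$$H(m_j)\ge\int\Psi\,dm_j\ge\alpha-\frac{f(o)}{n_j}-\int\kappa_j\,dm_j^1-(\alpha+\ln M)\,m_j^1\{f>R\}.$$

Let $R\to\infty$ and then $j\to\infty$. Using (10) we get $\liminf_jH(m_j)\ge\alpha$, contrary to Lemma 2(ii). □

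## 5 Existence of optimal stationary controls

**Theorem 1** *Let $U$ be compact, let $\gamma c$ be bounded from above, and assume (W) or (S). Then for every initial law $\mu$ there is a randomized stationary control $\sigma$ such that*

$$J_\mu(\sigma)=\sup_\pi J_\mu(\pi)=\limsup_{n\to\infty}\frac1n\ln\sup_\pi Z_n^\pi(\mu),$$

*where the suprema are over all admissible controls. More precisely, at least one of the following holds.*

*(a) For some stationary control $\sigma$ the sequence $n^{-1}\ln Z_n^\sigma(\mu)$ converges to $\Lambda(\mu)$.*

*(b) For every stationary control $\sigma_0$, probability measure $\eta$ and $0<\delta<1$, there is an optimal stationary control $\sigma$ with $\sigma\ge(1-\delta)\sigma_0$ outside a set of $\eta$-measure at most $\delta$.*

**Proof.** The conclusion involves only the Borel structure of $E$, so by Lemma 1 we may assume (W). If $\Lambda(\mu)=-\infty$, every stationary control satisfies (a). Otherwise Propositions 1 and 2 give (a) when (6) holds, and Proposition 3 gives (b) when it fails. □

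**Corollary 1** *Under the assumptions of Theorem 1, statement (a) holds in each of the following cases.*

*(i) The function $c$ is bounded, and for every stationary $\sigma$ there are $L$ and $\delta>0$ with $\sum_{l=1}^LP_\sigma^l(x,\cdot)\ge\delta\mu$ for all $x$.*

*(ii) The space $E$ is countable, and for some $\varepsilon>0$ we have $\gamma c(x,a)\le\Lambda(\mu)-\varepsilon$ for all $a$ and all $x$ outside a finite set $F$.*

*The control in (a) remains optimal when the upper limit in (1) is replaced by the lower limit.*

**Proof.** (i) Let $\sigma$ be optimal and $Z_n=Z_n^\sigma(\mu)$. For $1\le l\le L$,

$$Z^\sigma_{L+n}(x)\ge e^{-L\|\gamma c\|}\int Z_n^\sigma(y)P_\sigma^l(x,dy).$$

Averaging over $l$ gives $Z^\sigma_{L+n}(x)\ge dZ_n$ with $d=\delta e^{-L\|\gamma c\|}/L$. Thus $Z_{k+L+n}\ge dZ_kZ_n$. The sequence $\ln(dZ_{n-L})$, $n\ge L$, is therefore superadditive, and $n^{-1}\ln Z_n$ converges.

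(ii) If (6) failed, $m_k^1(F\cup\{o\})$ would tend to $0$. Take $\psi=-\ln M$ for $x\in F\cup\{o\}$ and $\psi=\varepsilon$ otherwise. Then $Ke^\psi\le1$, and (5) gives $\liminf_kH(m_k)\ge\varepsilon$, a contradiction.

The last assertion holds because $\Lambda(\mu)$ bounds both criteria. □

**Remark 1** *Let $E$ be countable and let every stationary control make the chain irreducible. Then $J_x(\sigma)$ does not depend on $x$, and neither does $\Lambda(x)=\max_\sigma J_x(\sigma)$. Hence one stationary control is optimal for all initial states, whether or not the chain is recurrent.*

## 6 Risk sensitive Bellman equation

We now add the two structural assumptions of [9], but none of its recurrence or moment conditions.

**(A1)** There are $\beta>0$, a Borel set $C$ and a probability measure $\nu$ with $\nu(C)=1$, such that $P^a(x,\cdot)\ge\beta\nu$ for $x\in C$, $a\in U$.

**(A2)** $P^a(x,dy)=p(x,a,y)\eta(dy)$, where $\eta$ is a probability measure and $p$ is Borel, positive and continuous in $a$.

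If $p$ is jointly continuous, (A1) follows from (A2) by taking a compact $C$ with $\eta(C)>0$.

Let $\mathcal R$ be the set of stationary controls modulo $\eta$-null sets. We give it the Young topology, in which $\sigma_k\to\sigma$ means that $\iint F\,d\sigma_k\,d\eta\to\iint F\,d\sigma\,d\eta$ for all $F\in L^1(\eta;C(U))$. This space is compact and metrizable, and the deterministic controls are dense in it when $\eta$ has no atoms (see [18]).

**Theorem 2** *Let $c$ be bounded and continuous in $a$, assume (A1) and (A2), and put $\lambda=\Lambda(\nu)$. Then $\Lambda(x)=\lambda$ for $\eta$-a.e. $x$, and a stationary control optimal for $\nu$ is optimal for all such $x$. At least one of the following holds.*

*(a) There is a Borel function $w:E\to\mathbb R$ such that, for $\eta$-a.e. $x$,*

$$e^{w(x)}=\max_{a\in U}\Big[e^{\gamma c(x,a)-\lambda}\int_Ee^{w(y)}P^a(x,dy)\Big].\tag{11}$$

*Moreover some Borel function $u$ attaining the maximum $\eta$-a.e. satisfies $n^{-1}\ln Z_n^u(\nu)\to\lambda$.*

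*(b) The stationary controls optimal for $\nu$ form a dense $G_\delta$ subset of $\mathcal R$.*

*If $\eta$ has no atoms, then in either case there is a deterministic stationary control optimal for $\nu$ and for $\eta$-a.e. $x$.*

**Proof.** By Scheffé's lemma (S) holds. We use the notation of Section 2 with $\mu=\nu$. Outside $o$ we have $K^a(x,\cdot)\ge b1_C(x)\nu$, where $b=\beta e^{\inf\gamma c-\lambda}$. Note that $\nu\ll\eta$, so $\eta(C)>0$.

*Step 1. Initial states.* The set $E_0$ carries $\nu$ and is absorbing, so $\eta(E_0)=1$ by (A2). On $E_0$ we have $\Lambda(x)\le\lambda$ by (4). For stationary $\sigma$ and $x\ne o$,

$$K_\sigma^{n+2}1(x)\ge bK_\sigma(x,C)\,\nu K_\sigma^n1,$$

and $K_\sigma(x,C)>0$. Thus $J_x(\sigma)\ge J_\nu(\sigma)$. With Theorem 1 this proves the first assertion.

*Step 2. Under (6), equation (11) has a solution.* Let

$$h=\liminf_{j\to\infty}\frac{e^{\phi_j}}{\nu(e^{\phi_j})}.$$

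By (4) and Fatou's lemma, $K^ah\le h$ and $\nu(h)\le1$. Also $h\ge b$ on $C$ by (4). It follows from (A2) that $h$ is positive everywhere and finite $\eta$-a.e.

Let $m$ be given by Proposition 1, and let $\ell$ be its logarithmic density as before. Since $m\ll m^{12}\otimes K$, we have $m^1=m^3\ll\eta$. The measure

$$\hat m(dx,da,dy)=m^{12}(dx,da)K^a(x,dy)\frac{h(y)}{h(x)}$$

has mass at most $1$. Hence $g=\ell-\Delta\ln h$ satisfies $\int e^{-g}dm\le1$. In particular $g^-$ is $m$-integrable, and therefore so is $(\Delta\ln h)^+$.

Truncate $\ln h$ at the levels $\pm R$ and use $m^1=m^3$. By monotone convergence the positive and negative parts of $\Delta\ln h$ have equal integrals. So $\int g\,dm=H(m)\le0$, and

$$\int(e^{-g}-1+g)\,dm\le0.$$

This forces $g=0$ $m$-a.e. Thus $m\le\hat m$, and comparing masses gives $m=\hat m$.

Consequently $K^ah(x)=h(x)$ for $m^{12}$-a.e. $(x,a)$, and $m^1=m^3$ is equivalent to $\eta$. Hence $w=\ln h$, modified on a null set, solves (11).

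*Step 3. Under (6), some selector is optimal.* We use Nummelin's splitting [15], which was applied to risk sensitive control in [9]. Let $Q^a(x,\cdot)=K^a(x,\cdot)-b1_C(x)\nu$. Since $m=\hat m$, the measure $\xi=h^{-1}m^1$ satisfies

$$\xi=\xi K_{\sigma_m}=\xi Q_{\sigma_m}+b\xi(C)\nu,$$

with $0<\xi(C)<\infty$ and $\xi(h)=1$. Iteration gives $\xi\ge b\xi(C)\sum_n\nu Q_{\sigma_m}^n$. So the function $f=\sum_{n\ge0}Q_{\sigma_m}^nh$ has $\nu(f)<\infty$, and $f=h+Q_{\sigma_m}f$.

For $\eta$-a.e. $x$ the set of $a$ such that

$$K^ah(x)=h(x),\qquad h(x)+Q^af(x)\le f(x)$$

has positive $\sigma_m(\cdot|x)$-measure. Von Neumann's selection theorem ([13], Theorem 18.1), followed by a modification on a null set, gives a Borel function $u$ satisfying both relations $\eta$-a.e. The second relation yields $\sum_n\nu Q_u^nh\le\nu(f)<\infty$.

The first relation reads $h=Q_uh+b\nu(h)1_C$. With $q_i=b\,\nu Q_u^{i-1}(C)$ it yields

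$$1-\sum_{i=1}^nq_i=\frac{\nu Q_u^nh}{\nu(h)}.$$

Thus $(q_i)$ is a probability distribution with finite mean, and $q_1=b>0$. Put $r_0=1$ and $r_n=b\,\nu K_u^{n-1}(C)$. Decomposing at the first regeneration gives $r_n=\sum_{i=1}^nq_ir_{n-i}$. By the renewal theorem $r_n$ has a positive limit. Hence $\liminf_n\nu K_u^n1>0$, and (a) is proved.

*Step 4. If (6) fails, then (b) holds.* We first show that $\sigma\mapsto\nu K_\sigma^n1$ is continuous on $\mathcal R$. For $f\in L^1(\eta)$ the map

$$x\mapsto\big[a\mapsto f(x)e^{\gamma c(x,a)-\lambda}p(x,a,\cdot)\big]$$

belongs to $L^1(\eta;C(U;L^1(\eta)))$. It is a limit in this space of finite sums of products $f_1(x)f_2(a)f_3(y)$. Hence $\sigma_k\to\sigma$ implies $(f\eta)K_{\sigma_k}\to(f\eta)K_\sigma$ in variation. The kernels have mass at most $M$, so continuity follows by induction on $n$.

The set of optimal controls is

$$\bigcap_{j\ge1}\bigcup_{n\ge j}\{\sigma:\nu K_\sigma^n1>e^{-n/j}\},$$

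which is therefore a $G_\delta$. By Proposition 3 it is dense.

*Step 5. Removal of randomization.* In case (a) there is nothing to prove. For case (b), let $(f_i)$ be dense in $C(U)$. A control is deterministic if and only if the $\eta$-integral of the variance of $f_i$ under $\sigma(\cdot|x)$ vanishes for each $i$. These integrals are nonnegative and upper semicontinuous on $\mathcal R$, because the norm of $L^2(\eta)$ is weakly lower semicontinuous. So the deterministic controls form a $G_\delta$, which is dense when $\eta$ has no atoms. By Baire's theorem it meets the set of optimal controls. □

## 7 Remarks on assumptions and examples

Theorem 1 applies to every system $x_{n+1}=F(x_n,a_n,w_n)$ with i.i.d. noise, when $F$ and $c$ are continuous in $(x,a)$ and $\gamma c$ is bounded from above. In particular it covers the discretized diffusion of [9],

$$x_{n+1}=x_n+Ax_n+b(x_n,a_n)+D(x_n,a_n)w_n,$$

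with continuous $b,D$ and standard normal $w_n$. The matrix $A$ need not be stable and $D$ may degenerate. If $D$ is everywhere invertible and $c$ is bounded, Theorem 2 applies with a Gaussian $\eta$. It gives, for each $\gamma\ne0$, a deterministic stationary control maximizing (1) for almost every initial state.

The next three examples concern the form of Theorem 1. In each of them $\gamma=1$, $E$ is countable and there are two actions.

**Example 1** (*randomization is needed*). This model is taken from Ross [16]. At state $i\ge1$ the reward is $0$, and one moves either to $i+1$ or to an absorbing state with reward $1-1/i$. Every nonrandomized control has $J_1<1$, while tossing a fair coin at each step gives $J_1=1$. For the expected average reward this model has no optimal control, so Theorem 1 has no risk neutral counterpart.

**Example 2** (*the control depends on the initial law*). From $0$ the process jumps to $(k,0)$, $k\ge1$, with probability proportional to $k^{-2}$ and reward $0$. At $(k,l)$, $l<k$, one either advances to $(k,l+1)$ with reward $1$, or stays with reward $1/(l+2)$. The state $(k,k)$ is absorbing with reward $0$.

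Then $\Lambda(0)=1$ and $\Lambda((k,l))=1/(l+2)$ for $l<k$. A stationary control is optimal for $(k,0)$ only if it stays there with probability one. If it does so for all $k$, then $J_0=1/2$.

**Example 3** (*the upper limit is needed*). Let $N_k=\lceil(3/2)^k\rceil$. Under $\mu$ the process starts on track $k\ge1$ with probability $2^{-k}$. Track $k$ begins with $N_k$ states of reward $-1$, and after each of them the controller may insert one extra state of reward $0$. Then come $N_k$ states of reward $1$, and finally an absorbing state of reward $-1$.

The absorption time $\theta$ lies in $[2N_k,3N_k]$. The reward accumulated by time $n$ is $0$ if $n=\theta$, and it never exceeds $-\min\{n/2,|n-\theta|\}$. The intervals $[2N_k,3N_k]$ cover all integers $n\ge4$. A control which draws $\theta$ uniformly at the start therefore has $n^{-1}\ln Z_n\to0=\Lambda(\mu)$.

Under a stationary control, $\theta-2N_k$ is a sum of $N_k$ independent Bernoulli variables on track $k$. Let $t_k$ be the mean of $\theta$ there. The integers $n$ with $|n-t_k|<n/10$ for some $k$ have upper logarithmic density at most $\ln(11/9)/\ln(3/2)<1$. So infinitely many $n$ satisfy $|n-t_k|\ge n/10$ for all $k$.

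For such $n$ the event $|n-\theta|<n/20$ is impossible on tracks with $N_k\ge n$. On the other tracks it has probability at most $2e^{-n/200}$, by Hoeffding's inequality. Hence every stationary control has $\liminf_nn^{-1}\ln Z_n\le-1/200$.

We finally return to the minimization problem of [9].

**Theorem 3** *There is a model with countable $E$, two actions and $0\le c\le1$ with the following properties. Every stationary control makes the chain irreducible and aperiodic, (A1) holds with $C=\{0\}$, and*

$$P^aV\le e^{-1/10}V+d\,1_{\{0\}}\qquad(a\in U)\tag{12}$$

*for some finite function $V\ge1$ and constant $d$. Nevertheless, for every $\gamma>10$ we have $\inf_\pi J_0(\pi)=\gamma/2-1$, and no admissible control attains the infimum.*

**Proof.** The states are $0$, $s_{i,j}$ for $1\le i\le j$, and $z_{j,l}$ for $j\ge1$, $1\le l\le3j$. The transitions are as follows.

- From $0$ the process goes to $s_{i,i}$ with probability $e^{-i}$. It goes to each $s_{i,j}$ with $i<j$, and to each $z_{j,l}$, with probability $e^{-j^2}/10$. With the remaining probability, which exceeds $1/4$, it stays at $0$.
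- At $s_{i,j}$, action $0$ leads to $s_{i,j+1}$ with probability $e^{-1}$ and to $0$ otherwise. Action $1$ leads to $z_{j,1}$.
- The states $z_{j,1},\dots,z_{j,3j},0$ are visited in succession.

Let $c(0)=0$, $c(s_{i,j})=\frac12+\frac1{2i}$ and $c(z_{j,l})=1_{\{l\le j\}}$. Irreducibility, aperiodicity and (A1) are clear. Inequality (12) holds with

$$V(0)=1,\qquad V(s_{i,j})=3e^{3j/10},\qquad V(z_{j,l})=e^{(3j-l+1)/10},$$

because $e^{-7/10}+\frac13<e^{-1/10}$ and $P^aV(0)<\infty$. Put $\lambda_*=\gamma/2-1>4$ and $\lambda_i=\lambda_*+\gamma/(2i)$.

*Step 1. The infimum is at most $\lambda_*$.* Let $\lambda=\lambda_*+2\varepsilon$ with $\varepsilon>0$. Let $u_N$ use action $1$ at $s_{i,j}$ exactly when $i\le N$, where $N$ is so large that $\lambda_N\le\lambda-\varepsilon$. Let $\tau$ be the first positive time at $0$, and put

$$Y_n=\exp\Big\{\sum_{t<n}(\gamma c(x_t)-\lambda)\Big\},\qquad F(x)=E_x^{u_N}Y_\tau.$$

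Since $\gamma\le3\lambda$, we have $F(z_{j,l})\le1$. For $i\le N$,

$$F(s_{i,j})\le e^{\gamma-\lambda+j(\gamma-3\lambda)}\le e^{2\gamma-4\lambda}\le e^4.$$

For $i>N$ we have $F(s_{i,j})\le e\sum_{t\ge1}e^{-\varepsilon t}$, and the probability of jumping from $0$ to these states tends to $0$ as $N\to\infty$. So $F(0)\le e^{-\lambda}(e^4+o(1))<1$ for large $N$.

Next, $G=E_0^{u_N}\sum_{n<\tau}Y_n$ is finite. Indeed, the corresponding expectation from $s_{i,j}$, $i>N$, is at most $\sum_{t\ge0}e^{-\varepsilon t}$. From any other state with index $j$ it is at most $(3j+1)e^{\gamma(j+1)}$, and all but $N$ of those states are entered from $0$ with probability $e^{-j^2}/10$.

Decomposing at the returns to $0$ gives $\sum_nE_0^{u_N}Y_n=G/(1-F(0))<\infty$. Hence $J_0(u_N)\le\lambda$.

*Step 2. Every admissible $\pi$ has $J_0(\pi)>\lambda_*$.* Suppose that $J_0(\pi)\le\lambda_*$. Then $Z_n:=Z_n^\pi(0)\le Ae^{\gamma n/2}$ for some constant $A$. Let

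$$\Gamma_{i,j}=\{x_1=s_{i,i},\ x_2=s_{i,i+1},\ \dots,\ x_{j-i+1}=s_{i,j}\},$$

and denote by $e^{-j}\alpha_{i,j}$ the probability of $\Gamma_{i,j}\cap\{a_{j-i+1}=1\}$. By induction on $j$,

$$P_0^\pi(\Gamma_{i,j})=e^{-j}\Big(1-\sum_{l=i}^{j-1}\alpha_{i,l}\Big).\tag{13}$$

On $\Gamma_{i,j}\cap\{a_{j-i+1}=1\}$ the cost accumulated by time $n=2j-i+2$ is at least $(n+j-1)/2$. The bound on $Z_n$ therefore gives

$$\alpha_{i,j}\le Ae^{j-\gamma(j-1)/2}.$$

Fix $i$ so large that $\sum_{j\ge i}\alpha_{i,j}\le1/2$. Using (13) with $j=i+n-1$ we obtain $Z_{n+1}\ge\frac12e^{1-i}e^{\lambda_in}$ for all $n\ge1$. Thus $J_0(\pi)\ge\lambda_i>\lambda_*$, a contradiction. □

**Remark 2** *For $0<\gamma<1/10$ this model satisfies the hypotheses of [5], and a stationary control minimizing (1) exists. For communicating denumerable models with bounded cost, such a control exists for all $\gamma>0$ under the simultaneous Doeblin condition [7]. Theorem 3 shows that geometric ergodicity cannot replace that condition. A restriction on the risk factor, as in [9], is thus needed in general for the existence of a minimizing control, and not only for the solvability of the Bellman equation.*
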